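\documentclass[12pt,a4paper]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage{tcolorbox}
\usepackage[colorlinks=true,allcolors=black]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}
\newtcolorbox{mech}[1]{colback=white,colframe=black!65,fonttitle=\bfseries,title={#1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Hn}{\mathcal H_n}
\newcommand{\eps}{\varepsilon}

\title{On optimal prices for funding public excludable goods\\ under undominated Sybil strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a public excludable good is funded anonymously, an agent can submit extra bids to bring the price down. We ask how the good should be priced if its cost is concave in the number of users and the $n$ agents may play any undominated Sybil strategies. The Shapley value mechanism, which charges the average cost, has been claimed to remain $\Hn$-approximate in this setting. We show that its worst-case ratio over concave costs is in fact $(\frac12+o(1))\sqrt n$, and that charging more than the average cost is polynomially better. We find the best guarantees among deterministic, anonymous, strongly monotone threshold mechanisms that have no deficit and in which every dominated strategy is dominated by an undominated one. If only real agents generate costs, a ratio of $5n^{2-\sqrt3}$ is achievable for every concave cost, and no bound $o(n^{2-\sqrt3})$ is. If every served identity generates costs, the optimal worst-case ratio is $(\frac12+o(1))\sqrt n$, while that of the Shapley value mechanism is linear. In this second model the right total charge is a compositional square root of the cost: for the cost $k^\gamma$, charging $k^{\sqrt\gamma}$ gives the optimal order $n^{\sqrt\gamma-\gamma}$.
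\end{abstract}

\noindent\textbf{Keywords}: Permissionless mechanism design, Cost sharing, Sybil strategies, Undominated strategies

\tableofcontents

\section{Introduction}

Consider a community that shares the bill for a storage service equally among its subscribers. Accounts are free to create and cannot be linked to people. A member who values the service highly fears that the others will fall just short of the number of subscriptions needed to make it affordable. She therefore opens many accounts with small bids, since paying for all of them is still cheaper than paying alone. Her precaution is reasonable. But if several members take it at once, their accounts bring the price down with no help from real subscribers. The service is then built at a scale that its users do not value enough.

Higher prices make this less harmful, at the expense of excluding real users. This leads to two questions:
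\begin{enumerate}
\item Which prices are best when agents use Sybil strategies and need not predict one another correctly?
\item How does the answer change if a fake account is as expensive to serve as a real one?
\end{enumerate}

We work in the model of Mazorra \cite{Maz}. Serving $k$ users costs $f(k)$, where $f$ is nondecreasing and concave and $f(1)=1$. Each agent submits any finite number of bids, and we assume only that she avoids weakly dominated strategies. The social cost is the cost of the service plus the value of the excluded agents. In \cite{Maz} the cost of the service is counted \emph{per agent}. We also count it \emph{per identity}.

The main positive result of \cite{Maz} (Theorem 4.4) states that undominated Sybil strategies never increase the per-agent social cost of the Shapley value mechanism, whatever the concave cost. The mechanism would then keep its classical ratio $\Hn=\sum_{j\le n}1/j$, and there would be little reason to consider other prices. The bound $\Hn$ does hold for a constant cost, but we show that the general statement is false.

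Our lower bounds concern \emph{regular} mechanisms. These are the deterministic, anonymous, truthful threshold mechanisms that are strongly monotone, have no deficit, and in which every dominated strategy is dominated by an undominated one (Definition \ref{def:regular}). A guarantee must cover truthful play as well as undominated play. Our upper bounds use only a list of prices, one for each number of served identities, and the list does not depend on $n$. The contributions are the following.

\begin{itemize}
\item We determine the ratio of the Shapley value mechanism. In the worst case over concave costs it is $(\frac12+o(1))\sqrt n$ per agent, and between $n-1$ and $n$ per identity (Theorem \ref{thm:shapley}). The bound $\Hn$ survives in Bayes--Nash equilibria in undominated strategies under a common prior (Proposition \ref{prop:bayes}).
\item With costs per agent, the optimal exponent for regular mechanisms is $2-\sqrt3\approx0.268$. Every concave cost admits the ratio $5n^{2-\sqrt3}$ (Theorem \ref{thm:agentup}). For each $\alpha(n)=o(n^{2-\sqrt3})$, some concave cost does not admit the ratio $O(\alpha(n))$ (Theorem \ref{thm:agentlow}).
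\item With costs per identity, the optimal worst-case ratio of regular mechanisms is $\frac12\sqrt n+O(\log n)$, including the leading constant (Theorem \ref{thm:identity}).
\item With costs per identity, suppose that $f=g\circ g$ is unbounded, where $g(1)=1$, $g$ is nondecreasing and $g(x)/x$ is nonincreasing. Sharing $g$ instead of $f$ gives the ratio $(1+\Hn)g(n)/f(n)$, and no regular mechanism has ratio $o(g(n)/f(n))$ (Theorem \ref{thm:root}). For $f(k)=k^\gamma$ with $0<\gamma<1$ the logarithm disappears, and the optimal order is $n^{\sqrt\gamma-\gamma}$.
\end{itemize}

The lower bounds for regular mechanisms all come from Lemma \ref{lem:imp}. It says that if $k$ honest agents of value $q\le1/6$ can bring the price down to $q$, then $\lceil3kq\rceil$ agents of value $1$ can do the same with undominated strategies.

\subsection{Organization of the paper}
Section \ref{sec:prelim} fixes the model. Section \ref{sec:tariff} describes undominated play under price lists and applies the description to the Shapley value mechanism. Section \ref{sec:opt} contains the optimal mechanisms and the lower bounds, and Section \ref{sec:concl} concludes. The appendix collects the notation and two deferred proofs.

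\subsection{Related work}
Our price lists are symmetric cases of the group strategy-proof mechanisms of Moulin \cite{Mou} and Moulin and Shenker \cite{MS}. Without false names, Roughgarden and Sundararajan \cite{RS} showed that the Shapley value mechanism is $\Hn$-approximate for submodular costs. Dobzinski, Mehta, Roughgarden and Sundararajan \cite{DMRS} showed that truthful budget-balanced mechanisms lose a logarithmic factor already for a constant cost.

False-name bids in combinatorial auctions were studied by Yokoo, Sakurai and Matsubara \cite{YSM}. Pan, Mazorra, Schlegel and Mamageishvili \cite{PMSM} characterize non-wasteful, symmetric, truthful and Sybil-proof mechanisms for a private good. Cost sharing with false names appears in Mazorra and Della Penna \cite{MDP} and in \cite{Maz}, the closest work to ours. The latter gives an $\Omega(n)$ lower bound for deterministic Sybil-proof mechanisms and proposes undominated play as the way around it. Besides the model, we take two devices from \cite{Maz}: duplicating a bid, and trimming the $l$-th bid to a $1/l$ fraction of the value. Its lower bound relies on Sybil-proofness, so it does not apply to mechanisms that tolerate Sybils. We know of no earlier superlogarithmic lower bound for those in this model.

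The requirement that dominated strategies be dominated by undominated ones is Jackson's boundedness \cite{Jac}. Babaioff, Lavi and Pavlov \cite{BLP} studied approximation in undominated strategies. The welfare of the VCG auction when false names are actually used has been analyzed in equilibrium \cite{AV,GLT} and under a refinement of safety-level play \cite{GT}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Public excludable goods}
A \emph{cost function} is a nondecreasing concave $f:\{0,1,2,\dots\}\to\mathbb R_+$ with $f(0)=0$ and $f(1)=1$. We extend it to $\mathbb R_+$ by linear interpolation. Then $f$ is subadditive, $f(x)\le x$, and $f(x)/x$ is nonincreasing. Agent $i$ has a private value $v_i>0$ for access, and the optimal social cost is
\[
\OPT=\min_{S}\Big(f(|S|)+\sum_{i\notin S}v_i\Big).
\]

A bid profile is a finite multiset of positive numbers; a zero bid counts as absent. We write $A+B$ for the union of multisets and $q^{\times k}$ for $k$ copies of $q$. We write $A\preceq B$ if $B$ is obtained from $A$ by raising bids and adding bids.

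A \emph{threshold mechanism} is given by a function $\theta$ from bid profiles to $[0,\infty]$. An identity that bids $b$, when the other bids form $A$, is served if and only if $b\ge\theta(A)$. It pays $\theta(A)$ if served and nothing otherwise. By Myerson's lemma \cite{Mye}, these are the deterministic, anonymous, truthful, individually rational and upper semicontinuous mechanisms without positive transfers considered in \cite{Maz}.

\subsection{Sybil extension and undominated strategies}
A \emph{strategy} is a finite multiset $T$ of bids. It is \emph{served against} $A$ if at least one of its identities is served in the profile $A+T$. Its payment is the sum of the payments of its identities. The utility $u_v(T,A)$ of an agent of value $v$ is $v$ minus this payment if $T$ is served, and $0$ otherwise. The \emph{honest} strategy is $\{v\}$.

Write $T'\ge_vT$ if $u_v(T',A)\ge u_v(T,A)$ for every $A$. The strategy $T$ is \emph{$v$-undominated} if $T'\ge_vT$ implies $T\ge_vT'$.

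\begin{definition}\label{def:regular}
A threshold mechanism is \emph{regular} for $f$ if it has the following properties.
\begin{itemize}
\item \emph{No deficit}: whenever $k$ identities are served, the payments total at least $f(k)$.
\item \emph{Strong monotonicity}: $A\preceq B$ implies $\theta(B)\le\theta(A)$.
\item \emph{Boundedness}: for all $v$ and $T$ there is a $v$-undominated $T'$ with $T'\ge_vT$.
\end{itemize}
\end{definition}

All three properties appear in \cite{Maz}. The first must count identities, because any profile might come from distinct agents. The third says that the undominated strategies form a weak dominant strategy set in the sense of \cite{Maz}.

\subsection{Two ways to count the cost}
Suppose that $K$ identities are served, that they belong to $N$ agents, and that the unserved agents have total value $E$. The social costs \emph{per agent} and \emph{per identity} are
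\[
\pi=f(N)+E\qquad\text{and}\qquad\hat\pi=f(K)+E .
\]
Let $\rho(n)$ and $\hat\rho(n)$ be the suprema of $\pi/\OPT$ and $\hat\pi/\OPT$ over all instances with at most $n$ agents, and over all plays in which either all agents are honest or all agents use undominated strategies. Both functions are nondecreasing, and $1\le\rho\le\hat\rho$. Our upper bounds also hold when the two kinds of agents are mixed.

A mechanism is \emph{Sybil welfare invariant} \cite[Definition 4.1]{Maz} if no undominated play has a larger $\pi$ than honest play. In that case $\rho$ equals the classical approximation ratio.

\begin{observation}\label{obs}
The following hold for every regular mechanism and every $q>0$.
\begin{enumerate}
\item If $kq>\rho(k)f(k)$, then $\theta(q^{\times k})\le q$.
\item If some strategy is served against $A$ and pays $c<1$, then some $1$-undominated strategy is served against $A$ and pays at most $c$.
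\item For every $v$ there is a $v$-undominated strategy $U_v$ that is served, and pays at most $\theta(A)$, against every $A$ with $\theta(A)<v$.
\item If all bids of $A$ are at most $q$, and $T$ is served against $A$ and pays less than $1$, then $\theta(A+T)\le q$.
\item Let $T$ be nonempty and put $T^+=T+\{\max T\}$. If $\theta(A+T)\le q$, then every identity of $T^+$ faces a threshold of at most $q$ in $A+T^+$.
\end{enumerate}
\end{observation}

\begin{proof}
If a bid $b\le q$ is served in a profile $B$, then $\theta(B)\le\theta(B-\{b\})\le q$. In (1), one of $k$ honest agents of value $q$ must be served, since $\OPT\le f(k)$. In (4), a bid of $A$ must be served, since the payments total at least $1$. Items (2) and (3) follow from boundedness, applied to the given strategy and to $\{v\}$. For (5), deleting any one bid of $T^+$ leaves a multiset $\succeq T$.
\end{proof}

\section{Sybil strategies and tariff mechanisms}\label{sec:tariff}

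\subsection{Undominated play under a tariff}
A \emph{tariff} for $f$ is a sequence $1=p_1\ge p_2\ge\cdots$ such that $kp_k$ is nondecreasing and $kp_k\ge f(k)$ for all $k$.

\begin{mech}{Tariff mechanism}
\begin{enumerate}
\item Find the largest $K\ge1$ such that at least $K$ bids are $\ge p_K$. If there is none, put $K=0$ and serve nobody.
\item Otherwise serve the identities that bid at least $p_K$, and charge each of them $p_K$.
\end{enumerate}
The \textbf{Shapley value mechanism} is the case $p_k=f(k)/k$.
\end{mech}

By the maximality of $K$, exactly $K$ identities are served. We also note that, for every integer $M\ge1$,
\begin{equation}\label{eq:incr}
d\longmapsto d\,p_{M+d}=\frac{d}{M+d}\cdot(M+d)p_{M+d}\quad\text{is strictly increasing.}
\end{equation}
The next lemma is proved in the appendix. Its first item is essentially contained in \cite[Proposition 4.3]{Maz}.

\begin{lemma}\label{lem:tariff}
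Every tariff mechanism is regular. If an agent of value $v$ uses an honest or $v$-undominated strategy $T$, then:
\begin{enumerate}
\item $T$ pays at most $\min\{v,1\}$ against every $A$.
\item There is a strategy $T^\uparrow$ that contains a bid $\ge p_k$ whenever $p_k<v$, and such that, against every $A$, replacing $T$ by $T^\uparrow$ changes neither the served identities nor their payments.
\end{enumerate}
\end{lemma}

The following notation is used in all upper bounds. Fix an optimal set $S^\star$, and write $m=|S^\star|$ and $W=\sum_{i\notin S^\star}v_i$, so that $\OPT=f(m)+W$. Let $s$ be the number of served agents in $S^\star$, and let $W_1$ be the total value of the served agents outside $S^\star$. When $K=0$ we read $p_K$ as $0$.

\begin{corollary}\label{cor:book}
In a tariff mechanism, suppose that each agent is honest or uses an undominated strategy. Then the $j$-th largest value of an unserved agent is at most $p_{K+j}$, and
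\begin{gather}
Kp_K\le s+W_1,\qquad (N-s)p_K\le W_1,\label{eq:pay}\\
E\le\sum_{j=1}^{m-s}p_j+W-W_1,\label{eq:excl}\\
\hat\pi\le m+W,\label{eq:triv}\\
\OPT\ge f(Kp_K)\ge1\quad\text{if }K\ge1.\label{eq:opt}
\end{gather}
\end{corollary}

\begin{proof}
Replace each strategy $T$ by $T^\uparrow$, one agent at a time. The outcome does not change. If $j$ unserved agents had values above $p_{K+j}$, there would now be $K+j$ bids $\ge p_{K+j}$, contrary to the maximality of $K$. This proves the first claim, and \eqref{eq:excl} follows from $p_{K+j}\le p_j$.

Each served agent pays between $p_K$ and $\min\{v_i,1\}$, which gives \eqref{eq:pay}. Since $f(K)\le Kp_K$ and $p_j\le1$, we obtain \eqref{eq:triv}. Finally, $\OPT\ge f(m+W)\ge f(Kp_K)$, and $Kp_K\ge1$ when $K\ge1$.
\end{proof}

\subsection{Limits of the Shapley value mechanism}
For the constant cost, Corollary \ref{cor:book} confirms the bound $\Hn$ of \cite{Maz}. If $K\ge1$, then $\OPT=1$ and $\pi\le1+\sum_{j=1}^{n-1}1/(K+j)\le\Hn$. If $K=0$, then $\pi=\sum_iv_i\le\Hn$ and $\OPT=\min\{1,\pi\}$.

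For other costs the difficulty is that large Sybil strategies are undominated.

\begin{lemma}\label{lem:large}
Consider the Shapley value mechanism for a cost with $f(2)<2$. If $K$ and $L$ are positive integers with $Lp_K<1$, then some $1$-undominated strategy has at least $L$ bids $\ge p_K$.
\end{lemma}

\begin{proof}
The prices $f(k)/k$ are strictly decreasing, and $M=K-L\ge1$ because $Kp_K\ge1$. Against $A=p_K^{\times M}$, the strategy $p_K^{\times L}$ is served and pays $Lp_K$. By Observation \ref{obs}(2), a $1$-undominated $T$ is served against $A$ and pays at most $Lp_K<1$. Some bid of $A$ is then served, so the number $K'$ of served identities satisfies $p_{K'}\le p_K$. Thus $K'\ge K$, all of $A$ is served, and $T$ pays $(K'-M)p_{K'}$. By \eqref{eq:incr}, $K'=K$. So $T$ has $L$ identities served at the price $p_K$.
\end{proof}

\begin{proposition}\label{prop:counter}
There is a cost function for which the Shapley value mechanism is not Sybil welfare invariant, already with three agents.
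\end{proposition}

\begin{proof}
Let $f(2)=3/2$ and $f(k)=2$ for $k\ge3$, and let the values be $1$, $1$ and $0.45$. Honest play serves the first two agents, so $\pi=1.95$. Since $p_5=0.4$, Lemma \ref{lem:large} gives a $1$-undominated strategy with two bids $\ge0.4$. Let the first two agents use it, and let the third use $U_{0.45}$. The price is at most $0.4$, all three agents are served, and $\pi=2$.
\end{proof}

The proof of \cite[Theorem 4.4]{Maz} uses that every served agent has value at least $f(N)/N$. The price is however $f(K)/K$, which can be much smaller. The next theorem measures the effect.

\begin{theorem}\label{thm:shapley}
The Shapley value mechanism satisfies the following.
\begin{enumerate}
\item For every cost function, $\rho(n)\le\frac12\sqrt n+\Hn+1$. For every $n\ge4$ there is a cost function with $\rho(n)\ge\frac12\lfloor\sqrt n\rfloor$.
\item For every cost function, $\hat\rho(n)\le n/f(n)$. If $f$ is unbounded and $f(2)<2$, then $\hat\rho(n)\ge n/f(n)-1$.
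\end{enumerate}
\end{theorem}

\begin{proof}
(1) By \eqref{eq:excl}, $E\le\Hn f(m)+W\le\Hn\OPT$. Suppose $N\ge1$ and put $z=f(N)\in[1,N]$. Since $z\le f(K)=Kp_K$, inequality \eqref{eq:opt} and the concavity of $f$ on $[1,N]$ give
\[
\OPT\ge f(z)\ge1+\frac{(z-1)^2}{n}\ge\max\Big\{1,\frac{2(z-1)}{\sqrt n}\Big\}.
\]
Hence $f(N)\le(1+\frac12\sqrt n)\OPT$, which proves the upper bound.

For the lower bound, let $C=\lfloor\sqrt n\rfloor$ and $f(k)=\min\{1+(k-1)C/n,\;C\}$ for $k\ge1$. Take $L\ge n$ and $K=(C+1)L$. Then $p_K=C/K$ and $Lp_K<1$. Let $C+1$ agents of value $1$ use the strategy of Lemma \ref{lem:large}. Together they submit at least $K$ bids $\ge p_K$. Let the other $n-C-1$ agents have value $2p_K$ and use $U_{2p_K}$. Everybody is served, so $\pi=f(n)=C$. On the other hand, $\OPT\le f(C+1)+2np_K\le2+2np_K$. Now let $L\to\infty$.

(2) The upper bound follows from \eqref{eq:triv} and $m\le f(m)\,n/f(n)$. For the lower bound we may assume $n\ge2$, so that $f(n)<n$. Let $L\ge1$ be the largest integer with $f(nL)<n$, and put $K=nL$. Then $Lp_K=f(K)/n<1$. If $n$ agents of value $1$ use the strategy of Lemma \ref{lem:large}, at least $K$ identities are served. So $\hat\pi\ge f(K)\ge f(K+n)-f(n)\ge n-f(n)$, while $\OPT\le f(n)$.
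\end{proof}

In particular, take $f(k)=1+\eps(k-1)$. The ratio $\hat\rho(n)$ is at most $\Hn$ for $\eps=0$, but at least $n/(1+\eps n)-1$ for every $0<\eps<1$. An arbitrarily small cost per account is enough to make it linear.

These bad outcomes require agents who misjudge one another. With consistent beliefs the logarithmic bound holds, even per identity. The proof is in the appendix.

\begin{proposition}\label{prop:bayes}
Let $f$ be any cost function, and let the $n$ values be drawn from a common prior, possibly correlated. Every Bayes--Nash equilibrium of the Shapley value mechanism that uses only undominated strategies satisfies $\mathbb E[\hat\pi]\le\Hn\,\mathbb E[\OPT]$.
\end{proposition}

\section{Optimal mechanisms under Sybil strategies}\label{sec:opt}

\subsection{Impersonating a crowd}
We have no description of the undominated strategies of a general regular mechanism. In particular, many copies of a small bid may be dominated by a strategy that looks quite different. We therefore replace a crowd of small bidders one block at a time, using whichever undominated strategy does the work of that block. The no-deficit condition keeps the price low after each replacement.

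\begin{lemma}[Impersonation]\label{lem:imp}
Consider a regular mechanism. Let $0<q\le1/6$ and $k\ge1$ satisfy $\theta(q^{\times k})\le q$, and put $r=\lceil3kq\rceil$.
\begin{enumerate}
\item There are $1$-undominated strategies $T_1,\dots,T_r$ whose union $B$ satisfies $\theta(B)\le q$.
\item For this $B$, there is a $1$-undominated strategy $T$ with the following property. In any profile made of $B$ and two or more copies of $T$, each copy has at least $1/q-2$ served identities.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $L=\lceil1/(3q)\rceil$. Then $rL\ge k$ and $2Lq<\frac23+2q\le1$. Call a multiset $A$ \emph{helpful} if some strategy is served against $A$ and pays less than $1$. Along with (1), we find a helpful multiset $Z\preceq B$ whose bids are all at most $q$.

\medskip\noindent\textbf{Case 1.} \emph{Some $1$-undominated strategy has at least $L$ bids $\ge q$.} Let $T_1,\dots,T_r$ be copies of it, and let $Z=q^{\times k}$. Then $Z\preceq B$, so $\theta(B)\le q$. The single bid $q$ shows that $Z$ is helpful.

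\medskip\noindent\textbf{Case 2.} \emph{Every $1$-undominated strategy has at most $L-1$ bids $\ge q$.} We choose $T_1,\dots,T_r$ in turn. Let $Z_j$ consist of all bids below $q$ in $T_1+\dots+T_j$. Let $Y_j$ consist of the bids $\ge q$ in $T_j$ alone. Put $Z_0=Y_0=\emptyset$. We maintain
\begin{equation}\label{eq:inv}
\theta\big(q^{\times(r-j)L}+Z_j+Y_j\big)\le q,
\end{equation}
which holds for $j=0$. Given \eqref{eq:inv} for some $j<r$, put
\[
A=q^{\times(r-j-1)L}+Z_j,\qquad R=q^{\times L}+Y_j .
\]
Then $\theta(A+R)\le q$. By Observation \ref{obs}(5), every identity of $R^+$ faces a threshold of at most $q$ in $A+R^+$. Since $R^+$ has at most $2L$ bids, all at least $q$, it is served and pays at most $2Lq<1$.

By Observation \ref{obs}(2), some $1$-undominated $T_{j+1}$ is served against $A$ and pays less than $1$. All bids of $A$ are at most $q$, so $\theta(A+T_{j+1})\le q$ by Observation \ref{obs}(4). This is \eqref{eq:inv} for $j+1$.

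At the end $Z_r+Y_r\subseteq B$, so $\theta(B)\le q$. The last step shows that $Z=Z_{r-1}$ is helpful.

\medskip
It remains to prove (2). Let $A$ be an inclusion-minimal helpful sub-multiset of $Z$. It is nonempty because there is no deficit, so we can fix a bid $b\in A$. If a strategy $R$ is served against $A$ and pays $c$, then $R+\{b\}$ is served against $A-\{b\}$ and pays at most $c+q$. By minimality, every strategy served against $A$ therefore pays at least $1-q$.

Choose a $1$-undominated $T$ that is served against $A$ and pays less than $1$. By strong monotonicity $T^+$ is also served against $A$, so it pays at least $1-q$. By Observation \ref{obs}(4) and (5), each of its identities pays at most $q$. Hence at least $1/q-1$ identities of $T^+$ are served in $A+T^+$, and at least $1/q-2$ of them belong to $T$. These remain served when $A+\{\max T\}$ is replaced by $B$ together with one or more further copies of $T$, because $A+\{\max T\}\preceq B+T$.
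\end{proof}

\subsection{Costs per agent}
In this subsection $a=2-\sqrt3$. The proofs use two identities:
\begin{equation}\label{eq:a}
\frac{1+a}{1-a}=\sqrt3,\qquad a+a\sqrt3=1-a .
\end{equation}
The following tariff lets the price fall below $\ell^{-a}$ times the average cost of $\ell$ users only when the $k$ served identities pay at least $k^af(\ell)$ in total.

\begin{mech}{Tariff for costs per agent}
\[
p_k=\max\Big\{\frac{f(k)}k,\ \sup_{\ell\in\mathbb N}\,f(\ell)\min\{k^{a-1},\ell^{-1-a}\}\Big\}.
\]
\end{mech}

\begin{theorem}\label{thm:agentup}
For every cost function, this sequence is a tariff, and its mechanism satisfies $\rho(n)\le(3+\sqrt3)\,n^{2-\sqrt3}$ for all $n$.
\end{theorem}

\begin{proof}
Every term in the definition is nonincreasing in $k$, and becomes nondecreasing when multiplied by $k$. The terms with $\ell\le k$ are at most $f(k)k^{a-1}$, and those with $\ell\ge k$ are at most $f(\ell)/\ell\le f(k)/k$. So $f(k)/k\le p_k\le f(k)k^{a-1}$. In particular $p_1=1$, and $p$ is a tariff. By \eqref{eq:excl},
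\[
E\le f(m)\frac{m^a}{a}+W\le\frac{n^a}{a}\OPT .
\]
Since $1+1/a=3+\sqrt3$, it suffices to show that $\OPT\ge N^{-a}f(N)$ when $N\ge1$. If $f(N)\le N^a$, this follows from \eqref{eq:opt}. Assume that $f(N)>N^a$.

\medskip\noindent\textbf{Case 1.} $p_K\ge f(N)N^{-1-a}$. By \eqref{eq:pay} and concavity,
\[
\OPT\ge f(s)+W_1\ge s\,\frac{f(N)}N+(N-s)p_K\ge N^{-a}f(N).
\]

\noindent\textbf{Case 2.} $p_K<f(N)N^{-1-a}$. The term $\ell=N$ in the definition of $p_K$ shows that $K^{a-1}<N^{-1-a}$ and $p_K\ge f(N)K^{a-1}$. By \eqref{eq:a}, $K>N^{\sqrt3}$ and
\[
Kp_K\ge f(N)K^a\ge N^{a+a\sqrt3}=N^{1-a}.
\]
Now \eqref{eq:opt} and concavity give $\OPT\ge f(N^{1-a})\ge N^{-a}f(N)$.
\end{proof}

No regular mechanism improves on this order, even if the implied constant may depend on the cost function.

\begin{theorem}[Lower bound per agent]\label{thm:agentlow}
For every positive function $\alpha(n)=o(n^{2-\sqrt3})$, there is a cost function for which no regular mechanism has $\rho(n)=O(\alpha(n))$.
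\end{theorem}

\begin{proof}
We choose integers $N_1<N_2<\cdots$ recursively. Write $K_0=1$, $K_j=\lceil N_j^{\sqrt3}\rceil$ and $F_j=2+\sum_{i<j}N_i^a$. Take $N_j$ so large that
\[
N_j^{a-1}\le\frac{2^{-j}}{K_{j-1}},\qquad F_j+3\le N_j^a,\qquad j\,(F_j+7)\,\alpha(2N_j)\le N_j^a .
\]
For $k\ge1$ define
\[
f(k)=1+\sum_{i\ge1}\min\{(k-1)N_i^{a-1},\,N_i^a\}.
\]
The slopes $N_i^{a-1}$ sum to at most $1$, so $f$ is a cost function. For $k\le K_j$, the terms with $i>j$ contribute at most $1$. Therefore
\begin{equation}\label{eq:hump}
f(k)\le F_j+\min\{kN_j^{a-1},N_j^a\}\quad\text{for }k\le K_j,\qquad\text{and}\qquad f(N_j)\ge N_j^a .
\end{equation}

Suppose that a regular mechanism has $\rho(n)=O(\alpha(n))$. Then $\rho(K_j)<K_j^a/2$ for all large $j$. Fix such a $j$ and put $q=1/N_j\le1/6$. By \eqref{eq:hump} and \eqref{eq:a},
\[
\rho(K_j)f(K_j)<K_j^aN_j^a\le K_jq .
\]
Observation \ref{obs}(1) gives $\theta(q^{\times K_j})\le q$. By Lemma \ref{lem:imp}(1), there are
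\[
r=\lceil3K_j/N_j\rceil\le5N_j^{1-a}\le N_j
\]
agents of value $1$ with undominated strategies whose union $B$ has $\theta(B)\le q$.

Add $N_j$ agents of value $2q$ who use $U_{2q}$. They are all served, so $\pi\ge f(N_j)\ge N_j^a$. Serving only the agents of value $1$ shows that $\OPT\le f(r)+2\le F_j+7$. Hence
\[
\rho(2N_j)\ge\frac{N_j^a}{F_j+7}\ge j\,\alpha(2N_j)
\]
for all large $j$, a contradiction.
\end{proof}

So the failure in Proposition \ref{prop:counter} cannot be repaired by choosing another regular mechanism.

\begin{corollary}
There is a cost function for which no regular mechanism is both Sybil welfare invariant and $O(n^c)$-approximate on honest bids for some $c<2-\sqrt3$.
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:agentlow} with $\alpha(n)=n^{2-\sqrt3}/\Hn$.
\end{proof}

\subsection{Costs per identity}
For $k\ge2$, let $\eps_k=(f(k)-1)/(k-1)$ be the average cost of the users after the first. This sequence is nonincreasing, and $\eps_k\le f(k)/k\le1$. The next tariff uses its square root as a price floor.

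\begin{mech}{Tariff for costs per identity}
If $f\le36$ everywhere, use the Shapley value mechanism. Otherwise let $k_0$ be the least integer with $f(k_0)>36$, and put
\[
p_k=\max\Big\{\frac{f(k)}k,\ \sqrt{\eps_{\max\{k,k_0\}}}\Big\}.
\]
\end{mech}

This is a tariff, because $k^2\eps_k=(f(k)-1)\,k^2/(k-1)$ is nondecreasing for $k\ge2$.

\begin{theorem}\label{thm:identity}
\leavevmode
\begin{enumerate}
\item For every cost function, this mechanism satisfies $\hat\rho(n)\le\frac12\sqrt n+\Hn+37$ for all $n$.
\item Let $n\ge36$ and $f(k)=1+(k-1)/n$ for $k\ge1$. Every regular mechanism for $f$ satisfies $\hat\rho(n)\ge\frac12(\sqrt n-5)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) If $m\le1$, then \eqref{eq:triv} gives $\hat\pi\le\OPT$. Assume $m\ge2$. If $f\le36$ everywhere, then \eqref{eq:excl} gives $\hat\pi\le(36+\Hn)f(m)+W$. Otherwise we claim that
\[
f(K)\le36f(m)+s\sqrt{\eps_m}+W_1 .
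\]
This is clear if $K<k_0$ or $K\le m$. In the remaining case $\eps_K\le\sqrt{\eps_m}\,p_K$, so $f(K)\le1+\sqrt{\eps_m}\,Kp_K$, and the claim follows from \eqref{eq:pay}. Adding \eqref{eq:excl}, we get
\[
\hat\pi\le36f(m)+W+X,\qquad\text{where } X=s\sqrt{\eps_m}+\sum_{j=1}^{m-s}p_j .
\]

\noindent\textbf{Case 1.} $m\le k_0$. Then $p_j\le f(m)/j+\sqrt{\eps_m}$ for $j\le m$. Using $\sqrt{x-1}\le x/2$ for $x\ge1$,
\begin{align*}
X\le\Hn f(m)+m\sqrt{\eps_m}&\le\Hn f(m)+1+\sqrt{(m-1)(f(m)-1)}\\
&\le\big(\Hn+1+\tfrac12\sqrt n\big)f(m).
\end{align*}

\noindent\textbf{Case 2.} $m>k_0$. We have $p_j\le\sqrt{f(j)/j}\le\sqrt{f(m)/j}$ for $j\le m$, and $s\sqrt{\eps_m}\le\sqrt{mf(m)}$. So $X\le3\sqrt{mf(m)}\le\frac12\sqrt n\,f(m)$, because $f(m)>36$.

\medskip
(2) We may assume $\hat\rho(n)\le\frac12\sqrt n$. Put $q=1/\sqrt n$. Since $f(n)<2$, Observation \ref{obs}(1) gives $\theta(q^{\times n})\le q$. Apply Lemma \ref{lem:imp} with $k=n$, so that $r\le3\sqrt n+1$. Take $n$ agents of value $1$. Let $r$ of them use $T_1,\dots,T_r$, and let the other $n-r\ge2$ use $T$. Then
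\[
\hat\pi\ge f(K)\ge\frac Kn\ge\frac{(n-3\sqrt n-1)(\sqrt n-2)}{n}\ge\sqrt n-5,
\]
while $\OPT\le f(n)<2$.
\end{proof}

For a given cost function one can often do much better than $\sqrt n$. Suppose that $k$ identities are charged $g(k)$ in total. With $n$ agents, the value lost through exclusion can be about $g(n)$. The same agents can afford about $g^{-1}(n)$ identities, which cost $f(g^{-1}(n))$. The two losses balance when $g\circ g=f$. The next theorem makes this precise, and shows that the same trade-off binds all regular mechanisms.

\begin{theorem}[Compositional square root]\label{thm:root}
\leavevmode
\begin{enumerate}
\item For a regular mechanism, put $G(x)=\hat\rho(\lfloor x\rfloor)f(\lfloor x\rfloor)$ for $x\ge1$. Then
\[
G\big(12\,G(k)\big)\ge f(k)\qquad\text{for every integer $k\ge1$ with $G(k)<\infty$.}
\]
\item Let $f$ be unbounded. Suppose that $g:[1,\infty)\to[1,\infty)$ is nondecreasing, $g(1)=1$, $g(x)/x$ is nonincreasing, and $g(g(k))=f(k)$ for all integers $k\ge1$. Then $p_k=g(k)/k$ is a tariff, and its mechanism satisfies
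\[
\hat\rho(n)\le\max_{1\le m\le n}\frac{g(m)+\sum_{j=1}^mg(j)/j}{f(m)}\le(1+\Hn)\frac{g(n)}{f(n)} .
\]
No regular mechanism has $\hat\rho(n)=o\big(g(n)/f(n)\big)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) The function $G$ is nondecreasing, and $G(k)\ge f(k)\ge1$. So the claim is immediate if $12G(k)\ge k$. Otherwise $q=2G(k)/k$ is less than $1/6$, and $\theta(q^{\times k})\le q$ by Observation \ref{obs}(1).

Apply Lemma \ref{lem:imp}, where $r\le6G(k)+1$. Let $r$ agents of value $1$ use $T_1,\dots,T_r$, and let $\lceil3G(k)\rceil\ge3$ further agents of value $1$ use $T$. Each copy of $T$ has at least $1/q-2\ge2/(3q)=k/(3G(k))$ served identities, so $\hat\pi\ge f(k)$. The number of agents is $n\le9G(k)+2\le12G(k)$, and $\OPT\le f(n)$. Hence $f(k)\le G(n)\le G(12G(k))$.

(2) Since $g(x)\le x$, we have $g(k)\ge g(g(k))=f(k)$, so $p$ is a tariff. The case $m=0$ follows from \eqref{eq:triv}. If $m\ge1$ and $K\ge1$, then \eqref{eq:pay} gives
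\[
f(K)=g(Kp_K)\le g(m+W_1)\le\frac{g(m)}m(m+W_1)\le g(m)+W_1 .
\]
The bound $f(K)\le g(m)+W_1$ is trivial for $K=0$. Adding \eqref{eq:excl} proves the first inequality. The second holds because $g(m)/f(m)=g(m)/g(g(m))$ is nondecreasing.

Finally, suppose that a regular mechanism has $\hat\rho(n)=o(g(n)/f(n))$. Then $G(x)\le g(x)/12$ for all large $x$. Since $g(k)\ge f(k)\to\infty$, part (1) gives, for large $k$,
\[
f(k)\le G(12G(k))\le G(g(k))\le\frac{g(g(k))}{12}=\frac{f(k)}{12},
\]
a contradiction.
\end{proof}

\begin{corollary}
Let $f(k)=k^\gamma$ with $0<\gamma<1$. The tariff $p_k=k^{\sqrt\gamma-1}$ satisfies
\[
\hat\rho(n)\le\big(1+1/\sqrt\gamma\big)\,n^{\sqrt\gamma-\gamma},
\]
and no regular mechanism has $\hat\rho(n)=o(n^{\sqrt\gamma-\gamma})$. The Shapley value mechanism has $\hat\rho(n)\ge n^{1-\gamma}-1$.
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:root}(2) with $g(x)=x^{\sqrt\gamma}$, using $\sum_{j\le m}j^{\sqrt\gamma-1}\le m^{\sqrt\gamma}/\sqrt\gamma$. The last claim is Theorem \ref{thm:shapley}(2).
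\end{proof}

\section{Conclusion}\label{sec:concl}
When agents use undominated Sybil strategies, average-cost pricing can lead to polynomial overprovision. Suitable markups reduce the loss, and in the worst case over concave costs no regular mechanism improves on the order achieved by a price list. The resulting exponents are $2-\sqrt3$ when costs are counted per agent and $1/2$ when they are counted per identity.

The lower bounds use strong monotonicity and the fact that each identity sends a single bid. We do not know whether a deterministic mechanism with richer messages, such as conditional donations, can be polylogarithmically approximate in undominated strategies for all concave costs. Asymmetric submodular costs are another direction left open.

\begin{thebibliography}{99}
\bibitem{AV} C. Alkalay-Houlihan and A. Vetta. False-name bidding and economic efficiency in combinatorial auctions. In \emph{Proceedings of AAAI}, 2014.
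\bibitem{BLP} M. Babaioff, R. Lavi and E. Pavlov. Single-value combinatorial auctions and algorithmic implementation in undominated strategies. \emph{Journal of the ACM} 56(1), 2009.
\bibitem{DMRS} S. Dobzinski, A. Mehta, T. Roughgarden and M. Sundararajan. Is Shapley cost sharing optimal? In \emph{Proceedings of SAGT}, 327--336, 2008.
\bibitem{GLT} Y. Gafni, R. Lavi and M. Tennenholtz. VCG under Sybil (false-name) attacks: a Bayesian analysis. In \emph{Proceedings of AAAI}, 1966--1973, 2020.
\bibitem{GT} Y. Gafni and M. Tennenholtz. Optimal mechanism design for agents with DSL strategies: the case of Sybil attacks in combinatorial auctions. arXiv:2210.15181.
\bibitem{Jac} M. O. Jackson. Implementation in undominated strategies: a look at bounded mechanisms. \emph{Review of Economic Studies} 59(4), 757--775, 1992.
\bibitem{Maz} B. Mazorra. On the optimality of Shapley value mechanism for funding public excludable goods under Sybil strategies. arXiv:2312.17058, version of May 2024.
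\bibitem{MDP} B. Mazorra and N. Della Penna. The cost of Sybils, credible commitments, and false-name proof mechanisms. arXiv:2301.12813.
\bibitem{Mou} H. Moulin. Incremental cost sharing: characterization by coalition strategy-proofness. \emph{Social Choice and Welfare} 16, 279--320, 1999.
\bibitem{MS} H. Moulin and S. Shenker. Strategyproof sharing of submodular costs: budget balance versus efficiency. \emph{Economic Theory} 18, 511--533, 2001.
\bibitem{Mye} R. B. Myerson. Optimal auction design. \emph{Mathematics of Operations Research} 6(1), 58--73, 1981.
\bibitem{PMSM} M. Pan, B. Mazorra, C. Schlegel and A. Mamageishvili. On Sybil-proof mechanisms. arXiv:2407.14485.
\bibitem{RS} T. Roughgarden and M. Sundararajan. Quantifying inefficiency in cost-sharing mechanisms. \emph{Journal of the ACM} 56(4), 2009.
\bibitem{YSM} M. Yokoo, Y. Sakurai and S. Matsubara. The effect of false-name bids in combinatorial auctions: new fraud in Internet auctions. \emph{Games and Economic Behavior} 46(1), 174--188, 2004.
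\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Notation}
\begin{center}
\begin{tabular}{ll}
\toprule
Symbol & Description\\
\midrule
$f(k)$ & Cost of serving $k$ users.\\
$\theta(A)$ & Threshold faced by an identity when the other bids are $A$.\\
$q^{\times k}$ & The multiset of $k$ bids equal to $q$.\\
$T^+$ & The strategy $T$ with its largest bid duplicated.\\
$p_k$ & Price per identity when $k$ identities are served.\\
$K$, $N$ & Numbers of served identities and of served agents.\\
$E$ & Total value of the unserved agents.\\
$m$, $W$ & Size of $S^\star$, and total value outside $S^\star$.\\
$s$, $W_1$ & Number of served agents in $S^\star$, and served value outside $S^\star$.\\
$\pi$, $\rho$ & Social cost and worst-case ratio per agent.\\
$\hat\pi$, $\hat\rho$ & Social cost and worst-case ratio per identity.\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Proofs}

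\begin{proof}[Proof of Lemma \ref{lem:tariff}]
Write $d_A(k)$ for the number of bids $\ge p_k$ in $A$. It is nondecreasing in $k$.

\medskip\noindent\textbf{Thresholds.} Let $k\ge1$ be the largest integer with $d_A(k)\ge k-1$. At most $k$ identities are served in $A+\{b\}$, and exactly $k$ are served if $b\ge p_k$. So $b$ is served if and only if $b\ge p_k$, and it then pays $p_k$. Thus $\theta(A)=p_k$, which is strongly monotone. There is no deficit because $Kp_K\ge f(K)$.

\medskip\noindent\textbf{Boundedness.} A bid $b$ affects the outcome only through its \emph{index} $\min\{k:b\ge p_k\}\in\mathbb N\cup\{\infty\}$. Bids of infinite index act as absent bids. Fix $v$ and $T$, and let $D$ be the number of bids of finite index in $T$.

If $v<p_k$ for all $k$, no strategy ever has positive utility. The empty strategy is then undominated and $\ge_vT$. Otherwise we may assume $D\ge1$, since a strategy with $D=0$ can be replaced by $\{v\}\ge_vT$.

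Let $T'\ge_vT$ have $D'\ge1$ bids of finite index. Against $1^{\times M}$ with $M$ large, the utilities of $T$ and $T'$ are $v-Dp_{M+D}$ and $v-D'p_{M+D'}$. So $D'\le D$ by \eqref{eq:incr}. Every $T'\ge_vT$ is therefore represented by a point of $(I\cup\{\infty\})^D$, where $I$ is the set of possible finite indices. This space is compact in the topology induced by the one-point compactification of $\mathbb N$.

For fixed $A$, indices above $|A|+D$ act like $\infty$. Hence $u_v(\cdot,A)$ is continuous on this space, and it is bounded in absolute value by $v+D$. Up to indices there are countably many profiles $A_1,A_2,\dots$. A maximizer of $\sum_j2^{-j}u_v(T',A_j)$ over the nonempty compact set $\{T':T'\ge_vT\}$ is $v$-undominated.

\medskip
Both items of the lemma are clear for the honest strategy. Let $T$ be $v$-undominated, with bids $b_1\ge b_2\ge\cdots$.

\medskip\noindent\textbf{Item 1.} Put $w=\min\{v,1\}$. Following \cite{Maz}, define $T'$ by $b_1'=v$ and $b_l'=\min\{b_l,w/l\}$ for $l\ge2$. Then $d_{T'}(k)p_k\le w$ for all $k$, and $T'$ is always served if $v\ge1$. So $u_v(T',A)\ge v-w\ge0$ for every $A$.

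Fix $A$, and suppose that $K$ identities are served in $A+T$, of which $l$ belong to $T$.
\begin{itemize}
\item If $l=0$, then $u_v(T,A)=0\le u_v(T',A)$.
\item If $l\ge1$ and $lp_K\le w$, then $d_{T'}(K)=l$ and $d_{T'}(k)\le d_T(k)$ for all $k\ge K$. So $T'$ leads to the same $K$ and the same utility.
\item If $lp_K>w$, then $u_v(T,A)<v-w\le u_v(T',A)$.
\end{itemize}
Thus $T'\ge_vT$. Since $T$ is undominated, the third case never occurs.

\medskip\noindent\textbf{Item 2.} If no price is below $v$, take $T^\uparrow=T$. Otherwise let $\beta$ be the largest price strictly below $v$. Obtain $T^\uparrow$ by replacing $b_1$ with $\max\{b_1,\beta\}$, or put $T^\uparrow=\{\beta\}$ if $T$ is empty.

Fix $A$, and let $K\le K'$ be the numbers of identities served in $A+T$ and $A+T^\uparrow$. If $K'=0$ or $d_{T^\uparrow}(K')=d_T(K')$, then $K=K'$ and the outcomes coincide. Otherwise $d_T(K')=0$ and $d_{T^\uparrow}(K')=1$. In that case $T$ is not served, while $T^\uparrow$ earns $v-p_{K'}\ge v-\beta>0$. Thus $T^\uparrow\ge_vT$. Since $T$ is undominated, the outcomes always coincide.
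\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:bayes}]
Define the \emph{loss} of an agent as her value minus her utility. This is her payment if she is served, and her value otherwise. The Shapley value mechanism collects exactly $f(K)$, so the losses sum to $\hat\pi$.

Fix a realization of the values and of the equilibrium strategies, and order the values as $v_{(1)}\ge\dots\ge v_{(n)}$. Suppose that the agent of rank $j$ alone switches to honest bidding. Her loss is then at most $v_{(j)}$. By Lemma \ref{lem:tariff}(2), we may replace each other strategy $T$ by $T^\uparrow$ without changing the outcome. If $v_{(j)}>p_j$, the $j-1$ agents ranked above her then each have a bid $\ge p_j$, so she is served at a price of at most $p_j$. In either case her loss is at most $\min\{v_{(j)},p_j\}$.

In equilibrium, no agent reduces her expected loss by always bidding honestly. Summing over the agents,
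\[
\mathbb E[\hat\pi]\le\mathbb E\Big[\sum_{j=1}^n\min\{v_{(j)},f(j)/j\}\Big].
\]
Some optimal set consists of the $m$ highest values, so the sum inside the expectation is at most $\Hn f(m)+W\le\Hn\OPT$.
\end{proof}

\end{document}
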